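# A Short Proof of Convergence for Sreedharan's Least-Squares Algorithms in a Smooth Strictly Convex Norm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Fix a real $m\times n$ matrix $A$, a vector $b\in\mathbb R^m$ outside its range $\operatorname{Im}(A)$, and a norm $\|\cdot\|$ on $\mathbb R^m$. Problem $(P)$ asks for an $x\in\mathbb R^n$ attaining

$$\rho=\min_x\|\eta(x)\|,\qquad \eta(x)=b-Ax. \tag{1.1}$$

For smooth, strictly convex norms, Sreedharan [9] gave two algorithms which reduce $(P)$ to a sequence of least-squares projections. Each iteration draws a chord of the unit ball from the current point, travels a fraction $\lambda_k$ of its length, and returns to the unit sphere. His main result is that both algorithms converge and yield a solution of $(P)$, provided the $\lambda_k$ stay in a compact subset of $(0,1)$ [9, Theorems 4.4, 4.6, 4.7 and Corollary 4.5].

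The proof in [9] turns on the lengths of the chords. It supposes that the search directions do not tend to zero, bounds the step lengths, and extracts successive subsequences. Strict convexity then forces the chords to collapse. This leads to a contradiction with a descent lemma, which rests on an orthogonality criterion from [8]. The closest recent argument we know is that of Behling et al. [1, Proposition 4.2 and Theorem 4.3], who treat the chord midpoint step for differentiable, strongly convex functions. It has the same two stages: the chords shrink, and they cannot shrink unless the gradient does. Further work on $(P)$ appears in [6, 7]. We have not been able to consult these two papers, so our comparison is with [9] and [1].

We give a self-contained proof of the full result in which neither stage occurs. Whatever the length of a chord, its point at fraction $\lambda$ lies at least $\min(\lambda,1-\lambda)$ times as deep in the ball as its deepest point. This gives a single inequality, (4.1.1), which holds for both algorithms and contains no step length. One passage to the limit in it proves the theorem. Strict convexity is needed only for uniqueness of the limit. The same inequality shows that the errors tend to $\rho$ for every smooth norm, as long as $\sum\min(\lambda_k,1-\lambda_k)=\infty$ (Theorem 4.3).

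The ingredients are not new. The statement about depth is a familiar property of concave functions. Comparing the actual step with a fixed trial step is the classical way of treating steepest descent; see Curry [2]. Line searches designed to come within a fixed factor of the exact one are studied in [3] and [5, Section 3.3]. The facts in Section 2 are essentially those of [9, Lemmas 2.1 and 4.1, Theorems 2.2 and 2.4], and we prove them directly. Our contribution is to observe that the chord rule automatically comes within a fixed factor of exact line search, so that the analysis of step lengths can be dropped.

The notation is mostly that of [9]. We write $(\,\cdot\mid\cdot\,)$ for the standard inner product and $F$ for the orthogonal projection onto $\operatorname{Im}(A)$. The least-squares residual is $s=b-Fb\ne0$. Put

$$W=\operatorname{Im}(A)\oplus\mathbb Rs,\qquad h(w)=\frac{(s\mid w)}{(s\mid s)},\qquad S=\{y\in W:\ \|y\|=1,\ h(y)>0\}. \tag{1.2}$$

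We call $h(w)$ the *height* of $w$. The vectors of height zero in $W$ are exactly those of $\operatorname{Im}(A)$. Every residual $\eta(x)$, including $b$, lies in $W$ and has height one. Problem $(P^*)$ is to maximize $h$, or equivalently $(s\mid\cdot\,)$, over the unit vectors of $W$.

The norm is *strictly convex* if distinct unit vectors $y,z$ always satisfy $\|y+z\|<2$. It is *smooth* if the unit ball has just one supporting hyperplane at each boundary point. Equivalently, for each $y\neq0$ there is exactly one vector $y^*$ such that

$$(y^*\mid y)=\|y\|,\qquad (y^*\mid w)\le\|w\|\quad\text{for all }w\in\mathbb R^m. \tag{1.3}$$

## 2.

This section supplies a test for optimality. We first recall a standard fact, with its usual proof.

**2.1. LEMMA.** *For a smooth norm, the map $y\mapsto y^*$ is continuous on $\mathbb R^m\setminus\{0\}$.*

*Proof.* Let $y_j\to y\ne0$. The inequality in (1.3) shows that $(y_j^*)$ is bounded. Each of its adherent points satisfies (1.3) for $y$, and so equals $y^*$. Q.E.D.

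**2.2. LEMMA.** *Let the norm be smooth, let $y\in S$, and put $v=Fy^*$. Suppose that*

$$\|y-tv\|\ge1\qquad\text{for all }t>0. \tag{2.2.1}$$

*Then $v=0$, $y$ solves $(P^*)$, and $\rho=1/h(y)$. The system*

$$Ax=b-\frac{y}{h(y)} \tag{2.2.2}$$

*is consistent, and each of its solutions solves $(P)$. If the norm is also strictly convex, $y$ is the only solution of $(P^*)$.*

*Proof.* The vector $y-tv$ has positive height, so $u_t=(y-tv)^*$ is defined. For $t>0$,

$$1\le\|y-tv\|=(u_t\mid y)-t(u_t\mid v)\le1-t(u_t\mid v).$$

Thus $(u_t\mid v)\le0$. Letting $t\downarrow0$ and using Lemma 2.1, we get $(v\mid v)=(y^*\mid v)\le0$. So $v=0$, which means that $y^*$ is orthogonal to $\operatorname{Im}(A)$.

For $w\in W$, the vector $w-h(w)y/h(y)$ has height zero and therefore lies in $\operatorname{Im}(A)$. The case $w=b$ shows that (2.2.2) is consistent. Taking the inner product with $y^*$ gives

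$$\frac{h(w)}{h(y)}=(y^*\mid w)\le\|w\|\qquad\text{for all }w\in W. \tag{2.2.3}$$

For unit vectors $w$, this says that $y$ solves $(P^*)$. For $w=\eta(x)$, it says that $\|\eta(x)\|\ge1/h(y)$, and the solutions of (2.2.2) attain this bound. Finally, if $z$ also solves $(P^*)$, then $w=y+z$ gives $\|y+z\|\ge2$. For a strictly convex norm this forces $z=y$. Q.E.D.

## 3.

We state the algorithms in the general form of [9, Theorems 4.6 and 4.7]. The original ones, in Section 3 of that paper, have $\lambda_k=\frac12$. In this section the norm need only be smooth.

**3.1. ALGORITHM.** *Step* 1. Take any $y_1\in S$, for instance $s/\|s\|$, and set $k=1$.

*Step* 2. Compute $v_k=Fy_k^*$. If $v_k=0$, stop.

*Step* 3. Find $\alpha_k>0$ with $\|y_k-\alpha_kv_k\|=1$. Select $\lambda_k\in(0,1)$ and put

$$w_k=y_k-\lambda_k\alpha_kv_k.$$

*Step* 4. Put $y_{k+1}=w_k+\beta_ks$, where $\beta_k>0$ makes this a unit vector. Increase $k$ by one and return to Step 2.

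**3.2. ALGORITHM.** Proceed as in Algorithm 3.1, but in Step 4 put $y_{k+1}=w_k/\|w_k\|$.

To see that the steps can be carried out, suppose that $y_k\in S$ and $v_k\ne0$. The convex function $\varphi_k(t)=\|y_k-tv_k\|$ equals $1$ at $t=0$ and tends to infinity with $t$. By Lemma 2.2 it falls below $1$ at some $t>0$. Hence $\alpha_k$ exists and is unique, and

$$\varphi_k<1\ \text{ on }(0,\alpha_k),\qquad\varphi_k>1\ \text{ on }(\alpha_k,\infty). \tag{3.1}$$

In particular $\|w_k\|<1$, so $\beta_k$ exists. Also $w_k\in W$ and $h(w_k)=h(y_k)>0$, so $w_k\ne0$. Either form of Step 4 therefore gives

$$y_{k+1}\in S,\qquad h(y_{k+1})>h(y_k). \tag{3.2}$$

## 4.

Convergence comes from the following lower bound for the gain in height. Write

$$\mu_k=\min(\lambda_k,1-\lambda_k),\qquad c=\min\bigl(1/\|s\|,\,h(y_1)\bigr)>0.$$

**4.1. LEMMA.** *For a smooth norm, every completed iteration of either algorithm satisfies*

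$$h(y_{k+1})-h(y_k)\ \ge\ c\,\mu_k\bigl(1-\|y_k-tv_k\|\bigr)\qquad\text{for all }t>0. \tag{4.1.1}$$

*Proof.* For $t>\alpha_k$ the right side is negative by (3.1), so let $t\le\alpha_k$. Define $t'$ by

$$\lambda_k\alpha_k=\mu_kt+(1-\mu_k)t'.$$

Since $\mu_k\le\lambda_k\le1-\mu_k$, we have $0\le t'\le\alpha_k$, and hence $\varphi_k(t')\le1$. Convexity gives $\|w_k\|\le\mu_k\varphi_k(t)+1-\mu_k$, that is,

$$1-\|w_k\|\ge\mu_k\bigl(1-\|y_k-tv_k\|\bigr).$$

In Algorithm 3.1 the gain in height is $\beta_k$, and $\beta_k\|s\|\ge1-\|w_k\|$ by the triangle inequality. In Algorithm 3.2 the gain is $h(y_{k+1})(1-\|w_k\|)$, and $h(y_{k+1})\ge h(y_1)$. In both cases it is at least $c(1-\|w_k\|)$. Q.E.D.

**4.2. THEOREM** (Sreedharan). *Let the norm be smooth and strictly convex, and let all $\lambda_k$ lie in a compact subset of $(0,1)$. From any $y_1\in S$, each of Algorithms 3.1 and 3.2 either stops at, or converges to, the unique solution $y$ of $(P^*)$. The system*

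$$Ax=b-\frac{(s\mid s)}{(s\mid y)}\,y \tag{4.2.1}$$

*is consistent, and each of its solutions solves $(P)$.*

*Proof.* If some $v_k=0$, apply Lemma 2.2 to $y_k$. Otherwise the heights $h(y_k)$ increase and are bounded, so the left side of (4.1.1) tends to zero. The $\mu_k$ are bounded away from zero. Let $y$ be any adherent point of $(y_k)$. It lies in $S$, because $h(y)\ge h(y_1)$. Fix $t>0$ and pass to the limit in (4.1.1) along a subsequence tending to $y$. By Lemma 2.1,

$$\|y-tFy^*\|\ge1.$$

Lemma 2.2 now shows that $y$ is the unique solution of $(P^*)$, and gives the assertions about (4.2.1). The bounded sequence $(y_k)$ thus has only one adherent point, and converges to it. Q.E.D.

*Remark.* For an infinite run it follows that $v_k\to0$ and $h(y_k)\to1/\rho$. In Algorithm 3.1 the second limit reads $h(y_1)+\sum_{k\ge1}\beta_k=1/\rho$, which is the identity (4.4.3) of [9].

This completes the proof of Sreedharan's result. Summing (4.1.1) lets us weaken two of its hypotheses. The condition on $(\lambda_k)$ below is equivalent to $\sum\lambda_k(1-\lambda_k)=\infty$, which is familiar from Mann's iteration [4].

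**4.3. THEOREM.** *Let the norm be smooth, and suppose that either algorithm runs indefinitely with $\sum\mu_k=\infty$. Then every adherent point of $(y_k)$ solves $(P^*)$. The systems $Ax=b-y_k/h(y_k)$ are consistent, and for any solutions $x_k$ the errors $\|\eta(x_k)\|$ decrease to $\rho$. If the norm is also strictly convex, all conclusions of Theorem 4.2 hold.*

*Proof.* Put $\delta_k=\sup_{t>0}(1-\|y_k-tv_k\|)>0$. Since the heights are bounded, (4.1.1) gives $\sum\mu_k\delta_k<\infty$. Hence there is a subsequence along which $\delta_k\to0$ and $y_k$ tends to some $y\in S$. By Lemma 2.1, $y$ satisfies (2.2.1). So $h(y)=1/\rho$ is the maximum in $(P^*)$.

The heights increase, so the whole sequence $h(y_k)$ tends to this maximum. Every adherent point therefore solves $(P^*)$. The vector $b-y_k/h(y_k)\in W$ has height zero, so $x_k$ exists, and $\|\eta(x_k)\|=1/h(y_k)$ decreases to $\rho$. In the strictly convex case, Lemma 2.2 shows that $y$ is the only adherent point and gives the remaining assertions. Q.E.D.

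*Remark.* The divergence of $\sum\mu_k$ cannot be omitted, even for the Euclidean norm. In that case $v_k=Fy_k$, $\alpha_k=2$ and $Fw_k=(1-2\lambda_k)v_k$, so both algorithms satisfy

$$\|v_{k+1}\|\ge(1-2\mu_k)\|v_k\|.$$

Suppose that $v_1\ne0$, that no $\lambda_k$ equals $\frac12$, and that $\sum\mu_k<\infty$. Then $\prod(1-2\mu_k)>0$, so $Fy_k$ stays away from zero. Thus $(y_k)$ does not converge to the solution $s/\|s\|$ of $(P^*)$.
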